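# The Group-Sort-Fuse Procedure without Strong Identifiability: Uniform Order Selection and Efficient Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Group-Sort-Fuse (GSF) procedure of Manole and Khalili estimates the order of a finite mixture by penalizing distances between sorted atoms. It is known to be consistent at a fixed, strongly identifiable mixture, with a Wasserstein rate of $(\log n/n)^{1/2}$. We prove a finite-sample guarantee that is uniform in the true mixing measure and does not require strong identifiability. For SCAD and MCP penalties with parameter $\lambda$, outside an event of probability $3e^{-cn\lambda^2}$, the GSF never overestimates the order. It recovers the order whenever the true density is at Hellinger distance more than $C\lambda$ from all smaller mixtures. Up to constants, this is optimal at every individual mixture. At regular mixtures the estimator is root-$n$ consistent and efficient, and the working upper bound on the order may grow arbitrarily fast. The results cover multivariate Gaussian mixtures with unknown covariances. We also show that the plain Lasso penalty has the oracle property unless a true atom lies on the segment joining its two neighbours.

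## 1 Introduction

Finite mixtures describe populations made of a few unobserved groups, and the number of groups is often the first quantity one wishes to learn. Let $\mathcal F=\{f(\cdot;\theta):\theta\in\Theta\}$ be a family of densities with respect to a $\sigma$-finite measure $\nu$, where $\Theta\subset\mathbb R^d$ is compact and convex. Let $\mathcal G_k$ be the set of probability measures on $\Theta$ with at most $k$ atoms, and put
$$p_G(y)=\int f(y;\theta)\,dG(\theta).$$
We observe an i.i.d. sample $Y_1,\dots,Y_n$ from $p_0=p_{G_0}$. The targets are $G_0$ and its number of atoms $K_0$, called the order.

Manole and Khalili (2021), hereafter MK, introduced the GSF as a multidimensional extension of the method of Chen and Khalili (2008). Their main result (MK, Theorem 3) concerns a fixed $G_0$, a fixed bound $K\ge K_0$, and a family that is strongly identifiable in the second order. It gives $\mathbb P(\hat K_n=K_0)\to1$ and, at best, $W_1(\hat G_n,G_0)=O_p(\sqrt{\log n/n})$. For SCAD and MCP it needs $\lambda_n\gg n^{-1/4}$. MK leave open the behaviour of the GSF without strong identifiability, when $G_0$ varies with $n$, and when $\lambda$ is chosen from the data. The first question includes the Gaussian model with unknown covariance used in their simulations.

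Several other methods have related guarantees. Consistency of information criteria at a fixed $G_0$ is proved by Keribin (2000), Gassiat and van Handel (2013), and Nguyen and Nguyen (2025); the second of these needs no bound on the order. Guha, Ho and Nguyen (2021) and Do et al. (2024) merge the atoms of an overfitted estimate. The latter also treat location-scale Gaussians, again pointwise and with logarithmic factors. Le et al. (2026) remove the logarithm for the overfitted maximum likelihood estimator (MLE), at a fixed $G_0$ and under strong identifiability.

The closest uniform results concern Gaussian kernels. Gassiat and Naulet (2026) find minimax error exponents for the order of separated mixtures with identity covariance, using a spectral estimator. Nguyen, Le, Rinaldo and Ho (2026) obtain separation-dependent parameter rates for unknown covariances, using moments.

This paper answers the three questions above, for kernels that are analytic in the parameter. Its contributions are as follows.

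1. We give a finite-sample order selection theorem for the GSF that is uniform in $G_0$ and assumes no form of identifiability (Theorem 2). Its separation condition is optimal at each $G_0$ (Proposition 1). In one version, the constants do not depend on $K$.
2. We obtain the rate $n^{-1/2}$ with the efficient covariance, and the exact lower limit on $\lambda_n$ (Theorem 3). Tuning by BIC retains consistency and efficiency (Corollary 1).
3. We prove the oracle property for the adaptive Lasso with any exponent and, under a geometric condition, for the Lasso, which the conditions of MK exclude (Theorem 4).

Section 2 recalls the method, Section 3 states the results, and Section 4 discusses their limits. Proofs are in Supplements A–C.

**Notation.** We write $h(p,q)=\|\sqrt p-\sqrt q\|_{L^2(\nu)}$, so that $\|p-q\|_1\le2h(p,q)$ for densities. $W_1$ is the Wasserstein distance, $P_0$ is the law with density $p_0$, and $l_n(G)=\sum_i\log p_G(Y_i)$. The smallest entry of a weight vector $\pi$ is $\pi_{\min}$. Positive constants $c,C$ may change between lines.

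## 2 The Group-Sort-Fuse (GSF) Method

A *configuration* is a list $\Psi=(\pi_j,\theta_j)_{j\le K}$ of positive weights summing to one and atoms in $\Theta$, with ties allowed. Let $\mathcal X_K$ be the set of configurations. Each $\Psi$ represents the measure $\sum_j\pi_j\delta_{\theta_j}$, whose density and order we denote by $p_\Psi$ and $k(\Psi)$. For $K_0\le K$, let $\Psi_0\in\mathcal X_K$ be any configuration representing $G_0$, with weight vector $\pi_0$.

The atoms are sorted by a cluster ordering (MK, Definition 2), such as a nearest-neighbour path. Except in Theorem 4, we use only the fact that equal atoms occupy consecutive positions. The *gaps* $\eta_1,\dots,\eta_{K-1}$ are the distances between consecutive atoms. The GSF maximizes
$$L_n(\Psi)=Q_n(\Psi)-n\sum_{j=1}^{K-1}r_\lambda(\eta_j),\qquad Q_n(\Psi)=l_n(\Psi)-\varphi(\pi).\tag{2.1}$$
Let $\hat\Psi_n$ be a measurable maximizer, or a point within $1$ of the supremum if no maximizer exists. Its mixing measure and order are $\hat G_n$ and $\hat K_n$.

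Some, but not all, coordinates of $\theta$ may be constrained to be common to all atoms, as with an unknown common covariance. Then $\mathcal G_k$ and $\mathcal X_K$ denote the constrained sets. The proofs are unchanged, because our likelihood bounds hold on the unconstrained sets and our operations on configurations preserve the constraint.

## 3 Finite-Sample and Asymptotic Study

### 3.1 Preliminaries

The kernel satisfies the following condition throughout.

**(A)** There are $r_0,\kappa>0$ and a measurable $B\ge1$ with the following properties, where $\Omega=\{z\in\mathbb C^d:\operatorname{dist}(z,\Theta)<r_0\}$. For real $\theta\in\Omega$, $f(\cdot;\theta)$ is a positive density. For every $y$, $\log f(y;\cdot)$ extends holomorphically to $\Omega$. Moreover,
$$\sup_{z\in\Omega}\|\nabla\log f(y;z)\|\le B(y),\qquad\sup_{\theta\in\Omega\cap\mathbb R^d}\int e^{\kappa B}f(\cdot;\theta)\,d\nu<\infty .$$

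Condition (A) holds for an exponential family whose natural parameter is analytic near $\Theta$ and lies in the interior of its domain. One takes $B=C(1+\|T\|)$, where $T$ is the sufficient statistic. This includes multinomial, Poisson, two-parameter Gamma, and multivariate Gaussian kernels with $\theta=(\mu,\Sigma)$. The last two are not strongly identifiable.

Let $\Theta^+\subset\mathbb R^d$ be the closed $r_0/2$-neighbourhood of $\Theta$, and let $\mathcal X_K^+$ be the set of configurations with atoms in $\Theta^+$. We sometimes use an envelope condition.

**(E)** $\sup_{\theta,\theta'\in\Theta^+}\int e^{\kappa B}f(\cdot;\theta)^2/f(\cdot;\theta')\,d\nu<\infty$.

It holds for multinomial, Poisson and known-covariance Gaussian kernels. The conditions on the penalties are as follows.

**(F)** $\varphi\ge0$ is continuous, and either $\varphi\equiv0$ or $\varphi(\pi)\to\infty$ as $\pi_{\min}\to0$.

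**(W)** Either $\varphi(\pi)\ge a_0\log(1/\pi_{\min})$ for some $a_0>0$, or (E) holds.

**(P)** For some $a\ge1$ and $\varrho>0$,
$$\varrho\lambda^2\min\{1,\eta/(a\lambda)\}\le r_\lambda(\eta)\le\varrho\lambda^2\,\mathbf 1\{\eta>0\}.$$

All three weight penalties proposed by MK satisfy (F) and (W). SCAD satisfies (P) with $\varrho=(a+1)/2$, and MCP with $\varrho=a/2$. Under (P), define the information criterion
$$I_n(\Psi)=Q_n(\Psi)-\Lambda\,(k(\Psi)-1),\qquad\Lambda=\varrho n\lambda^2 .$$

We measure the difficulty of $G_0$ by
$$\Delta(G_0)=\inf\{h(p_G,p_0):G\in\mathcal G_{K_0-1}\},$$
with $\Delta(G_0)=\infty$ if $K_0=1$. By compactness, $\Delta(G_0)>0$ unless $p_0$ is also a mixture of fewer components.

Say that $G_0$ is *identifiable in* $\mathcal G_k$ if no other element of $\mathcal G_k$ has density $p_0$. Let $\psi$ be the vector of free weights and atom coordinates of the $K_0$-component model, with true value $\psi_0$. Call $G_0$ *regular* if it is identifiable in $\mathcal G_{K_0}$, its atoms are interior to $\Theta$, and the Fisher information $\mathcal I_0$ at $\psi_0$ is nonsingular. Only first derivatives are involved. Every Gaussian mixture with interior atoms is regular, whether the covariances are known or not (Ho and Nguyen, 2016).

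### 3.2 Main Results

We begin with a likelihood ratio bound that is uniform in $G_0$. It pays only for small weights, and the coefficient of that cost is arbitrarily small.

**Theorem 1.** *Assume (A). For every $\epsilon>0$ there is $C_\epsilon$, depending only on $\mathcal F$, $K$ and $\epsilon$, such that the following holds. For all $n$, all $\Psi_0\in\mathcal X_K$ and all $t\ge0$, with probability at least $1-e^{-ct}$, every $\Psi\in\mathcal X_K^+$ satisfies*
$$l_n(\Psi)-l_n(G_0)+\frac n{16}h^2(p_\Psi,p_0)\le\epsilon\log\Big(n\wedge\frac1{\pi_{\min}\wedge\pi_{0,\min}}\Big)+C_\epsilon+t .$$
*The constant $c$ is universal. Under (E), one may take $\epsilon=0$.*

Put $Z=\sup_{\Psi\in\mathcal X_K^+}\{Q_n(\Psi)-Q_n(\Psi_0)+nh^2(p_\Psi,p_0)/16\}$. Under (W), the choice $\epsilon=a_0$ or $\epsilon=0$ gives
$$\mathbb P\{Z>C+2\varphi(\pi_0)+t\}\le e^{-ct}.\tag{3.1}$$

The next theorem is our main result.

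**Theorem 2.** *Assume (A), (F) and (P), and consider either of two cases:*

*(a) $D=\varphi(\pi_0)+\log n$;*

*(b) $D=\varphi(\pi_0)+1$, and (W) holds.*

*There are $c,C,\lambda_0>0$ such that, for all $n\ge2$, all $G_0$ of order $K_0\le K$, and all $\lambda\in[\sqrt{CD/n},\lambda_0]$, the following hold together with probability at least $1-3e^{-cn\lambda^2}$.*

*(i) $L_n$ and $I_n$ have the same nonempty set of maximizers.*

*(ii) $\hat K_n\le K_0$ and $h(p_{\hat G_n},p_0)\le C\lambda$.*

*(iii) If $\Delta(G_0)>C\lambda$, then $\hat K_n=K_0$, and $\hat\Psi_n$ maximizes $Q_n$ among configurations of order at most $K_0$.*

*In case (a), the constants depend only on $\mathcal F,a,\varrho,K_0$, and not on $K$. In case (b), they depend only on $\mathcal F,a,\varrho,a_0,K$.*

Part (iii) says that the GSF returns exactly the estimator one would compute knowing $K_0$. At a fixed mixing measure, this leads to the following result.

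**Theorem 3.** *Assume (A), (F) and (P). Fix $G_0$ with $\Delta(G_0)>0$, and let $\lambda_n\to0$. Suppose that either*

*(a) $\varphi\equiv0$, $K=K_n\ge K_0$ is any sequence, and $n\lambda_n^2/\log n\to\infty$; or*

*(b) $K\ge K_0$ and $\varphi$ are fixed, (W) holds, and $n\lambda_n^2\to\infty$.*

*Then $\mathbb P(\hat K_n=K_0)\to1$. If $G_0$ is regular, then after relabelling*
$$\sqrt n(\hat\psi_n-\psi_0)\rightsquigarrow N(0,\mathcal I_0^{-1}),\qquad W_1(\hat G_n,G_0)=O_p(n^{-1/2}).\tag{3.2}$$
*The last condition in (b) is necessary. If it fails, $K>K_0$, and $G_0$ is regular and identifiable in $\mathcal G_{K_0+1}$, then $\limsup_n\mathbb P(\hat K_n>K_0)>0$.*

We finally consider penalties that are linear in the gaps. Let $\eta_{(1)}\ge\dots\ge\eta_{(K-1)}$ be the ranked gaps, and replace the gap penalty in (2.1) by
$$n\lambda\Pi(\Psi),\qquad\Pi(\Psi)=\sum_j\omega_j\eta_{(j)}.$$
The Lasso has $\omega_j=1$. The adaptive Lasso of MK has $\omega_j=\tilde\eta_{(j)}^{-\beta}$, with the convention $\infty\cdot0=0$. Here $\tilde\eta_{(j)}$ are the ranked gaps of a pilot maximizing $l_n-\phi$, for a fixed weight penalty $\phi$. As in MK, we take $\varphi=a_n\phi$ with $a_n\asymp n\lambda_n$, and use their continuity condition on the ordering.

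**(C)** The true atoms can be labelled so that the following holds. Whenever the support of $\Psi$ is close enough to that of $G_0$ in Hausdorff distance, the ordering lists first the atoms near $\theta_{01}$, then those near $\theta_{02}$, and so on.

**Theorem 4.** *Assume (A) and (C). Fix $K\ge K_0$, and let $G_0$ be regular and identifiable in $\mathcal G_K$. Let $\phi$ be locally Lipschitz with $\phi(\pi)\ge a_0\log(1/\pi_{\min})$, $a_0>0$. Suppose that $n^{3/4}\lambda_n\to\infty$ and $n^{1/2}\lambda_n\to0$. Then $\mathbb P(\hat K_n=K_0)\to1$ and (3.2) holds in each of the following cases:*

*(i) the adaptive Lasso with any $\beta>0$;*

*(ii) the Lasso, if no $\theta_{0k}$ with $1<k<K_0$ lies on the segment $[\theta_{0,k-1},\theta_{0,k+1}]$.*

### 3.3 Remarks

**(I) Optimality at each mixing measure.** The order admits lower confidence bounds but no nontrivial upper ones (Donoho, 1988). It is therefore natural to compare estimators that control overestimation; see also Chambaz (2006). A standard two-point argument gives the following limit.

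**Proposition 1.** *Let $0<\delta\le1/8$ and $\Delta(G_0)\le1$. Suppose an estimator overestimates the order with probability at most $\delta$ at every $G\in\mathcal G_{K_0-1}$, and is correct with probability at least $1-\delta$ at $G_0$. Then $n\Delta^2(G_0)\ge\frac12\log\frac1{4\delta}$.*

Suppose (E) holds, and take $\varphi\equiv0$ and $\lambda^2=C\log(1/\delta)/n\le\lambda_0^2$. By Theorem 2(b), the GSF overestimates with probability at most $\delta$ throughout $\mathcal G_K$. It is correct with probability at least $1-\delta$ whenever $n\Delta^2(G_0)\ge C'\log(1/\delta)$. It thus matches Proposition 1 at every $G_0$, without knowing the weights or the separation. Without (E), Theorem 2(a) gives the same conclusion for $\delta\le1/n$.

**(II) The tuning parameter.** Theorem 3 replaces the requirement $\lambda_n\gg n^{-1/4}$ by $\lambda_n\gg n^{-1/2}$. The reason is that fusing atoms at their barycentre changes the likelihood only to second order in their spread, while the penalty falls to first order. The data-driven choice used by MK is also valid.

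**Corollary 1.** *In the setting of Theorem 3(b), fix $c_1>0$. Let $\hat\lambda$ maximize $l_n(\hat G_n(\lambda))-c_1\hat K_n(\lambda)\log n$ over a finite grid containing $\lambda_n$. Then $\mathbb P(\hat K_n(\hat\lambda)=K_0)\to1$. If $G_0$ is regular, (3.2) holds for $\hat G_n(\hat\lambda)$.*

**(III) The upper bound $K$.** Theorem 3(a) permits $K=n$ and $\lambda_n=n^{-1/2}\log n$, so no prior bound on the order is needed. This agrees with the stability in $K$ that MK observed numerically.

**(IV) The Lasso.** MK note that the Lasso penalty telescopes on the real line. The same happens at a straight vertex of the sorted path, but not at a corner. For $d\ge2$, the condition of Theorem 4(ii) holds for atoms in general position.

## 4 Conclusion and Discussion

The GSF selects the order uniformly at the optimal separation, and it estimates regular mixtures efficiently. Neither conclusion needs strong identifiability.

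There are three limitations.

- Condition (A) covers all kernels implemented by MK, but it is not implied by their smoothness conditions. Analyticity is needed only for Theorem 1. Theorem 2(a) uses just three derivatives of $\log f$, bounded by a multiple of $B$, and the exponential moment of $B$.
- Our constants are not explicit in $d$ and $K_0$. For identity-covariance Gaussians, Gassiat and Naulet (2026) give this dependence and allow unbounded means.
- As in MK, the results concern global maximizers in a correctly specified model. They do not cover the convergence of the EM algorithm.

# Supplementary Material

## Supplement A: Notation

Write $B_i=B(Y_i)$. By (A) and Cauchy's estimates, the derivatives of $\log f(y;\cdot)$ of orders one to three are bounded by $CB(y)$ on $\Theta^+$. Since $\Omega$ is convex,
$$|\log f(y;z)-\log f(y;z')|\le B(y)\|z-z'\|,\qquad z,z'\in\Omega.\tag{S.1}$$

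Given a partition of the atoms of $\Psi$ into groups, let $\bar\theta_j$ be the weighted barycentre of the group containing $\theta_j$. Let $\Psi^{(t)}$ have the weights of $\Psi$ and the atoms $\bar\theta_j+t(\theta_j-\bar\theta_j)$. Thus $t=0$ fuses each group, and $t>1$ dilates it.

The *spread* $\operatorname{sp}(\Psi)$ is the minimum of $\sum_j\min\{1,\eta_j/(a\lambda)\}$ over all orderings of the atoms.

## Supplement B: Results from Other Papers

**Theorem B.1** (Rückert and Krull; see Ruiz, 1993). *The ring $\mathcal O$ of real convergent power series in finitely many variables is Noetherian and local. If $\mathfrak m$ is its maximal ideal, every ideal $I$ satisfies $I=\bigcap_k(I+\mathfrak m^k)$.*

**Theorem B.2** (Massart, 2007, Theorem 6.8 and Corollary 6.9). *Say that $g$ has size $\sigma$ if $P_0|g|^k\le\frac{k!}2\sigma^22^{k-2}$ for all integers $k\ge2$. Consider a countable class of functions of size $\sigma$. Suppose that, for each $0<u\le\sigma$, it is covered by $e^{H(u)}$ brackets whose widths have size $u$. Then, for a universal $C$ and with probability at least $1-e^{-x}$,*
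$$\sup_g\sum_i\{g(Y_i)-P_0g\}\le C\Big\{\sqrt n\int_0^\sigma\sqrt{H(u)}\,du+(1+\sigma)H(\sigma)+\sigma\sqrt{nx}+x\Big\}.$$

**Theorem B.3** (a case of van der Vaart, 1998, Theorem 5.23). *Let $\log p_\psi$ be twice continuously differentiable near $\psi_0$, with gradient and Hessian dominated in $L^2(P_0)$. Suppose the score at $\psi_0$ has mean zero and nonsingular covariance $\mathcal I_0=-P_0\nabla^2\log p_{\psi_0}$. If $\hat\psi_n$ is consistent and $l_n(\hat\psi_n)\ge\sup_\psi l_n(\psi)-o_p(1)$, then $\sqrt n(\hat\psi_n-\psi_0)\rightsquigarrow N(0,\mathcal I_0^{-1})$.*

Under (A), the conditions on the model in Theorem B.3 hold at every regular $G_0$.

## Supplement C: Proofs

### C.1 Proof of Theorem 1

The first lemma factors a difference of two mixtures through finitely many of its integrals. The use of Noetherianity follows Watanabe (2009), who treats analytic models at a fixed truth, and Belkin and Sinha (2015). Bounded division in $\mathcal O$ goes back to Cartan (1944); we prove the version we need.

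For $x=(\Psi,\Psi')\in\mathbb R^q$, with $q=2K(d+1)$, put $u(x;y)=p_\Psi(y)-p_{\Psi'}(y)$.

**Lemma 1.** *Let $x_*$ lie in the closure of $\mathcal X_K^+\times\mathcal X_K^+$, with atoms $\theta^*_1,\dots,\theta^*_{2K}$. Put $f_*=\sum_jf(\cdot;\theta_j^*)$ and $F=e^{\kappa B/3}f_*$. There are an open cube $U$ centred at $x_*$ and finitely many functions $A_l(x)$, $\xi_l(x;y)$ such that, for almost every $y$, all $x\in U$ and all multi-indices $\alpha$,*
$$u(x;y)=\sum_lA_l(x)\xi_l(x;y),\qquad|A_l(x)|\le\|u(x;\cdot)\|_1,\qquad|\partial_x^\alpha\xi_l(x;y)|\le C_\alpha F(y).$$
*Each atom of $x\in U$ is within $\kappa/3$ of the corresponding atom of $x_*$.*

*Proof.* Let $\mathcal H_s$ be the Hilbert space of real series $\sum v_\alpha(x-x_*)^\alpha$ with squared norm $\sum v_\alpha^2s^{2|\alpha|}$. Then $\mathcal O=\bigcup_{s>0}\mathcal H_s$. Fix $s\le1/2$ with $2s\sqrt d<\min(r_0/2,\kappa/3)$. By (S.1), $|u(\cdot;y)|\le2F(y)$ on the complex polydisc of radius $2s$ about $x_*$. Cauchy's estimates give $\|u(\cdot;y)\|_{\mathcal H_s}\le CF(y)$.

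Since $F$ is integrable, the Bochner integral $A_S=\int_Su(\cdot;y)\,d\nu(y)$ exists in $\mathcal H_s$ for each measurable set $S$. It satisfies $|A_S(x)|\le\|u(x;\cdot)\|_1$. Let $I\subseteq\mathcal O$ be the ideal generated by all the $A_S$. By Theorem B.1, finitely many of them, $A_1,\dots,A_J$, generate $I$.

Membership in $I+\mathfrak m^k$ is a linear condition on finitely many coefficients. Hence $I\cap\mathcal H_s$ is closed in $\mathcal H_s$. If $e$ is orthogonal to this subspace, then $\int_S\langle u(\cdot;y),e\rangle\,d\nu=0$ for all $S$. Letting $e$ run through a countable basis of the complement shows that $u(\cdot;y)\in I$ for almost every $y$.

For $k\ge1$, consider the Hilbert space
$$\mathcal E_k=\Big\{(v,\xi_1,\dots,\xi_J)\in\mathcal H_s\times\mathcal H_{s/k}^J:v=\sum_lA_l\xi_l\Big\}.$$
The projections of these spaces on the first coordinate cover $I\cap\mathcal H_s$. By Baire's theorem and the open mapping theorem, one projection is onto. Its domain is a Hilbert space, so it has a bounded linear right inverse. Applying this inverse to $u(\cdot;y)$ gives $\xi_l(\cdot;y)$, measurable in $y$, with $\mathcal H_{s/k}$-norm at most $CF(y)$. Take $U$ of half-side $s/(2k)$. ∎

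We next bound the local bracketing entropy. Earlier local entropy bounds for mixtures were given by Gassiat and van Handel (2014) for location families, and by Compton et al. (2026) for fixed components. Following van de Geer (2000), we work with $\bar p_\Psi=(p_\Psi+p_0)/2$.

**Lemma 2.** *Let $M\ge1$ be an integer, $0\le b\le\pi_{0,\min}$ and $0<u\le\delta$. Put $\tau=(b\vee\delta)\wedge1$, or $\tau=1$ under (E). The class*
$$\{\bar p_\Psi:\Psi\in\mathcal X_K^+,\ \pi_{\min}\ge b,\ h(p_\Psi,p_0)\le\delta\}$$
*is covered by $e^{H(u)}$ brackets $[p_-,p_+]$ with $p_-\ge p_0/2$ and $h(p_-,p_+)\le u$, where*
$$H(u)\le\frac qM\log\frac1\tau+C_M\log\frac{e\delta}u .$$
*The constant $C_M$ depends only on $\mathcal F$, $K$ and $M$.*

*Proof.* By compactness, finitely many cubes from Lemma 1 cover all pairs $(\Psi,\Psi_0)$. It suffices to treat the members of the class with $(\Psi,\Psi_0)$ in one cube $U$.

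**Step 1: A substitute for the Hellinger distance.** Put $w=p_0+be^{-\kappa B/3}f_*$ and
$$N(v)=\int\frac{v^2}{w+|v|}\,d\nu .$$
The functional $N$ is monotone in $|v|$, and $N(\zeta v)\le\zeta N(v)$ for $0\le\zeta\le1$. The function $t\mapsto t/\sqrt{w+t}$ is increasing and subadditive, so $\sqrt N$ is subadditive by Minkowski's inequality.

By (S.1), the configurations considered satisfy $p_0\le w\le p_\Psi+2p_0\le4\bar p_\Psi$. The first inequality gives $N(p_\Psi-p_0)\le4\delta^2$.

By (A), $\int F\le C$ and $\int F^2/w\le C/b$. Hence $N(tF)\le C\min(t,t^2/b)$. Under (E) we have $\int F^2/p_0\le C$, because some weight of $\Psi_0$ is at least $1/K$, and so $N(tF)\le Ct^2$. In every case,
$$N(\zeta\tau\delta F)\le C\zeta\delta^2,\qquad0<\zeta\le1.\tag{S.2}$$

**Step 2: Reduction to linear spaces.** Divide $U$ into at most $C_M(\zeta\tau)^{-q/M}$ cubes of side at most $c_M(\zeta\tau)^{1/M}$. On each, replace $\xi_l$ by its Taylor polynomial of degree $M-1$ at the centre. Since $|A_l|\le2\delta$, this gives functions $v_\Psi$ with
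$$|p_\Psi-p_0-v_\Psi|\le\zeta\tau\delta F.$$
For each small cube, the $v_\Psi$ form a bounded subset of a linear space of dimension at most $C_M$. By (S.2), $N(v_\Psi)\le C\delta^2$.

**Step 3: Brackets.** Among these $v_\Psi$, choose a basis $v_1,\dots,v_m$ of their span whose absolute determinant is at least half the supremum. This is Auerbach's device: by Cramer's rule, every $v_\Psi$ then has coordinates in $[-2,2]^m$. Divide this set into at most $(5/\zeta)^m$ boxes of side at most $\zeta$. If $\Psi$ and $\tilde\Psi$ fall in the same box, then
$$|p_\Psi-p_{\tilde\Psi}|\le R:=\zeta\sum_i|v_i|+2\zeta\tau\delta F,\qquad N(R)\le C_M\zeta\delta^2 .$$
Choose one $\tilde\Psi$ in each occupied box. Set $p_+=\bar p_{\tilde\Psi}+R$ and $p_-=\max(\bar p_{\tilde\Psi}-R,\,p_0/2)$. Then
$$h^2(p_-,p_+)\le\int\frac{4R^2}{\bar p_{\tilde\Psi}+R}\,d\nu\le16N(R).$$
Take $\zeta=c_M(u/\delta)^2$ and count the boxes. ∎

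*Proof of Theorem 1.* By continuity, we may restrict to a countable dense set of configurations. Put $g_\Psi=\log(\bar p_\Psi/p_0)$ and $h_\Psi=h(p_\Psi,p_0)$. We have $\log(p_\Psi/p_0)\le2g_\Psi$ and $P_0g_\Psi\le-h^2(\bar p_\Psi,p_0)\le-h_\Psi^2/16$. Therefore
$$l_n(\Psi)-l_n(G_0)\le2\sum_i\{g_\Psi(Y_i)-P_0g_\Psi\}-nh_\Psi^2/8.\tag{S.3}$$

Let $p_+\ge p_-\ge p_0/2$ and $z=\frac12\log(p_+/p_-)$. For $k\ge2$ we have $z^k/k!\le(e^z-1)^2/2$, so $P_0(2z)^k\le2^kk!\,h^2(p_-,p_+)$. Thus $\log(p_+/p_-)$ has size $\sqrt8\,h(p_-,p_+)$. Applying this to $\bar p_\Psi\wedge p_0$ and $\bar p_\Psi\vee p_0$ shows that $g_\Psi$ has size $\sqrt8\,h_\Psi$.

Let $\mu(\Psi)$ be the logarithm in the statement of the theorem. For integers $k\ge0$ and $1\le j\le2n$, consider the configurations with
$$k\le\mu(\Psi)<k+1,\qquad j-1\le nh_\Psi^2\le j.$$
If there are any, apply Lemma 2 with $\delta=\sqrt{j/n}$. Take $b=e^{-k-1}$ if $k+1\le\log n$, and $b=0$ otherwise. In both cases $\log(1/\tau)\le k+1$.

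Put $H_*=q(k+1)/M+2C_M$. By Theorem B.2, with probability at least $1-e^{-x}$, the first term on the right of (S.3) is at most
$$C\{\sqrt{j(H_*+x)}+H_*+x\}\le j/32+C_0(H_*+x),$$
where $C_0$ is universal. Choose $M\ge2C_0q/\epsilon$ and $x=(t+\epsilon k/2+j/32)/C_0$. Then (S.3) is at most
$$-nh_\Psi^2/16+\epsilon\mu(\Psi)+C_\epsilon+t.$$
The failure probabilities sum over $j$ and $k$ to at most $C_\epsilon e^{-t/C_0}$. Shifting $t$ absorbs the prefactor.

Under (E), take $b=0$, $\tau=1$ and $M=1$, and omit the index $k$. ∎

### C.2 Proof of Theorem 2

We use three lemmas. The constants in the first two depend only on $\mathcal F$. The first is a standard discretization bound.

**Lemma 3.** *Let $n\ge2$. With probability at least $1-e^{-t}$, for all $m\ge1$ and all $G$ with at most $m$ atoms in $\Theta^+$,*
$$l_n(G)-l_n(G_0)+nh^2(p_G,p_0)/2\le Cm\log n+2t.$$

*Proof.* Round the weights up to multiples $\pi_j'$ of $1/(mn)$, and move the atoms to points $\theta_j'$ of a $\kappa/n$-net of $\Theta^+$. By (S.1),
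$$p_G\le p_+:=e^{\kappa B/n}\sum_j\pi_j'f(\cdot;\theta_j').$$
Since $e^{\kappa B/n}\le1+e^{\kappa B}/n$, we have $\int p_+\le1+C/n$, and hence $h^2(p_+,p_G)\le C/n$.

There are at most $\binom{mn+2m}m(Cn^d)^m\le n^{Cm}$ such functions. Each satisfies
$$\mathbb E\prod_i\sqrt{p_+(Y_i)/p_0(Y_i)}\le\exp\{C-nh^2(p_+,p_0)/2\}.$$
Apply Markov's inequality at level $n^{-Cm}e^{-m-t}$, and sum over $p_+$ and $m$. Finish with $h^2(p_+,p_0)\ge h^2(p_G,p_0)/2-C/n$. ∎

**Lemma 4.** *Partition the atoms of $\Psi\in\mathcal X_K^+$ into groups of diameter at most $\eta$, and put $g(t)=\log p_{\Psi^{(t)}}(y)$. Then*
$$|g(1)-g(0)|\le C\eta\min(B,\eta B^2),\qquad h(p_\Psi,p_{\Psi^{(0)}})\le C\eta.\tag{S.4}$$
*If $T\ge1$ and $\Psi^{(T)}\in\mathcal X_K^+$, then*
$$\big|g(T)-g(0)-T^2\{g(1)-g(0)\}\big|\le CT^2\eta\min\{B,(T\eta)^2B^3\}.\tag{S.5}$$
*Moreover, there is $C_1$ such that, for every $s>0$,*
$$\mathbb P\Big\{\sum_i\min(B_i,sB_i^3)>C_1ns\Big\}\le e^{-ns}.\tag{S.6}$$

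*Proof.* For $k\le3$, the $k$th derivative in $t$ of each component density is at most $C(\eta B)^k$ times that density. The same holds for the mixture, so $|g^{(k)}|\le C(\eta B)^k$. Also $g'(0)=0$, because the weighted displacements sum to zero within each group.

The bound on $g'$ gives the first term of each minimum, and Taylor's formula gives the second. The Hellinger bound follows by integrating $\|\partial_t\sqrt{p_{\Psi^{(t)}}}\|_2\le C\eta$.

Finally, $X=\min(B,sB^3)$ satisfies $P_0e^{\kappa X/2}\le1+(\kappa s/2)P_0(B^3e^{\kappa B/2})\le e^{Cs}$. Chernoff's bound gives (S.6). ∎

**Lemma 5.** *In either case of Theorem 2, if $CD\le n\lambda^2\le n$ with $C$ large enough, then with probability at least $1-2e^{-cn\lambda^2}$ every $\Psi\in\mathcal X_K^+$ satisfies*
$$Q_n(\Psi)-Q_n(\Psi_0)+\frac n{16}h^2(p_\Psi,p_0)\le\frac\Lambda4\Big(1+\frac{\operatorname{sp}(\Psi)}{6K_0}\Big).\tag{S.7}$$

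*Proof.* Case (b) follows from (3.1) with $t=\Lambda/8$.

In case (a), fix $\epsilon\in(0,1]$ and follow an ordering that attains $\operatorname{sp}(\Psi)$. Start a new group whenever the path length from the first atom of the current group exceeds $\epsilon\lambda$. Each cut uses at least $\epsilon/a$ of the spread. So there are at most $1+a\operatorname{sp}(\Psi)/\epsilon$ groups, each of diameter at most $\epsilon\lambda$.

Apply Lemma 3 to $\Psi^{(0)}$, and then (S.4) and (S.6) with $s=\lambda$. With probability at least $1-e^{-t}-e^{-n\lambda}$, for all $\Psi$, the left side of (S.7) is at most
$$\varphi(\pi_0)+C\{1+a\operatorname{sp}(\Psi)/\epsilon\}\log n+2t+C\epsilon n\lambda^2 .$$
Take $t=\Lambda/32$, and choose $\epsilon$ so that the last term is at most $\Lambda/16$. Then (S.7) holds once $n\lambda^2/D$ exceeds a constant that does not depend on $K$. ∎

*Proof of Theorem 2.* Put $M=4K_0$. Work on the event where (S.7) holds and the sum in (S.6), with $s=(Ma\lambda)^2$, is at most $C_1ns$. Its probability is at least $1-3e^{-cn\lambda^2}$.

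**Step 1: Good configurations have bounded spread.** Equal atoms are consecutive, so any $\Psi$ has exactly $k(\Psi)-1$ nonzero gaps. By (P), $L_n\ge I_n$.

Let $\Psi\in\mathcal X_K$ satisfy $L_n(\Psi)\ge I_n(\Psi_0)$. Cut its sorted list at every gap of length at least $a\lambda$. Let $m$ be the number of resulting groups, $\eta$ the sum of the remaining gaps, and
$$\sigma=m-1+\eta/(a\lambda).$$
The gap penalty is at least $\Lambda\sigma$, and $\operatorname{sp}(\Psi)\le\sigma$. By (S.7), $\sigma\le K_0-1+(1+\sigma)/4$. Hence $\sigma\le2K_0$.

**Step 2: Fusing is profitable.** Suppose $\eta>0$. We claim that
$$\gamma:=l_n(\Psi)-l_n(\Psi^{(0)})<\Lambda\eta/(a\lambda).\tag{S.8}$$
The idea is that, if fusing lost more than this, dilating the groups would gain more likelihood than (S.7) allows.

Assume that (S.8) fails, so that $\gamma\ge\varrho n\lambda\eta/a$. Put $T=Ma\lambda/\eta$. By Step 1, $T\ge2$. The atoms of $\Psi^{(T)}$ lie within $T\eta=Ma\lambda$ of $\Theta$, so $\Psi^{(T)}\in\mathcal X_K^+$ if $\lambda_0$ is small. Summing (S.5) over the sample gives
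$$l_n(\Psi^{(T)})-l_n(\Psi^{(0)})\ge T^2\gamma-CT^2\eta\,n(Ma\lambda)^2\ge T^2\gamma/2,$$
again for small $\lambda_0$. Therefore
$$l_n(\Psi^{(T)})-l_n(\Psi)\ge T^2\gamma/4\ge TM\Lambda/4\ge2K_0\Lambda.$$
Dilation leaves the weights unchanged, and $Q_n(\Psi)\ge Q_n(\Psi_0)-(K_0-1)\Lambda$. Thus $Q_n(\Psi^{(T)})-Q_n(\Psi_0)>\Lambda$.

However, $\operatorname{sp}(\Psi^{(T)})\le m-1+M\le6K_0$, so (S.7) bounds this difference by $\Lambda/2$. This contradiction proves (S.8).

**Step 3: The maximizers.** If $\eta>0$, then (S.8) gives
$$L_n(\Psi)\le Q_n(\Psi)-\Lambda\sigma<Q_n(\Psi^{(0)})-\Lambda(m-1)\le I_n(\Psi^{(0)}).$$
If $\eta=0$, then $L_n(\Psi)=I_n(\Psi)$. Together with $L_n\ge I_n$, this shows that the two criteria have the same supremum and the same maximizers.

The supremum of $I_n$ is attained. If $\varphi$ diverges at the boundary, then $I_n$ is upper semicontinuous with compact superlevel sets. If $\varphi\equiv0$, one compares the MLEs over the compact sets $\mathcal G_1,\dots,\mathcal G_K$. This proves (i).

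Since $I_n(\hat\Psi_n)\ge I_n(\Psi_0)$ and $\operatorname{sp}(\hat\Psi_n)\le2K_0$, inequality (S.7) yields
$$\Lambda(\hat K_n-K_0)+nh^2(p_{\hat G_n},p_0)/16\le\Lambda/2 .$$
This proves (ii). If $\Delta(G_0)>C\lambda$, then (ii) excludes $\hat K_n<K_0$. A maximizer of $I_n$ of order $K_0$ maximizes $Q_n$ over orders at most $K_0$, which proves (iii). ∎

### C.3 Proof of Theorem 3

Order consistency follows from Theorem 2(iii). From now on, $G_0$ is regular.

**Step 1: Efficiency.** Let $\psi_n^*$ be the MLE over $\mathcal G_{K_0}$. By Theorem 2(ii), Lemma 3, compactness and identifiability, both $\hat\psi_n$ and $\psi_n^*$ are consistent. If $\varphi\equiv0$, then $l_n(\hat\psi_n)=l_n(\psi_n^*)$ with probability tending to one.

Otherwise, Theorem 2(iii) and Theorem 1, the latter applied with $K_0$ in place of $K$, give
$$\varphi(\hat\pi)\le\varphi(\pi_0)+l_n(\psi_n^*)-l_n(\psi_0)=O_p(1).$$
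So $\hat\pi_{\min}$ is bounded away from zero in probability. Represent $\psi_n^*$ by a configuration, by moving each group of tied atoms of $\hat\Psi_n$ and rescaling its weights. The weights change by $o_p(1)$. So does $\varphi$, by uniform continuity on compact sets.

Theorem 2(iii) now gives $l_n(\hat\psi_n)\ge l_n(\psi_n^*)-o_p(1)$. Theorem B.3 and the bound $W_1(\hat G_n,G_0)\le C\|\hat\psi_n-\psi_0\|$ prove (3.2).

**Step 2: Nearby mixtures of higher order.** The partial derivatives of $p_\psi$ at $\psi_0$ are linearly independent in $L^1(\nu)$. Hence there is a bounded vector-valued function $g$ such that $\psi\mapsto\int gp_\psi\,d\nu$ has an invertible derivative at $\psi_0$. Since the Fisher information is locally bounded, near $\psi_0$ we have
$$\|\psi-\psi_0\|\asymp\Big\|\int g(p_\psi-p_0)\,d\nu\Big\|\asymp h(p_\psi,p_0).\tag{S.9}$$

Fix a unit vector $v$ in the unshared coordinates. Split the first atom of the mixture $\psi$ into equal halves at $\theta_1\pm sv$. By the implicit function theorem, there is a continuous $\psi(s)$, with $\psi(0)=\psi_0$, such that the resulting measure $G_s$ satisfies $\int gp_{G_s}=\int gp_0$.

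We claim that, for small $s$ and all $G\in\mathcal G_{K_0}$, $h(p_G,p_0)\le Ch(p_G,p_{G_s})$. For $G$ in a fixed neighbourhood of $G_0$, this follows from (S.9), since $\int g(p_G-p_0)=\int g(p_G-p_{G_s})$. Outside that neighbourhood, $h(p_G,p_0)$ is bounded below while $h(p_{G_s},p_0)\to0$. The claim and the triangle inequality give
$$\inf_{G\in\mathcal G_{K_0}}h(p_G,p_{G_s})\ge c\,h(p_{G_s},p_0).\tag{S.10}$$

Represent $G_s$ by configurations $\Psi_s\in\mathcal X_K$ converging to a representation $\Psi_0$ of $G_0$. Lemma 1 at $(\Psi_0,\Psi_0)$ gives $|p_{G_s}-p_0|\le Ch(p_{G_s},p_0)e^{\kappa B/3}p_0$. Consequently
$$\chi^2(p_{G_s},p_0)\le Ch^2(p_{G_s},p_0).\tag{S.11}$$

**Step 3: Necessity.** Pass to a subsequence on which $\Lambda$ is bounded. By identifiability, $h(p_{G_s},p_0)>0$ for small $s\ne0$. So for any fixed $M>0$ we can choose $s_n\to0$ with $h(p_{G_{s_n}},p_0)=M/\sqrt n$.

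Suppose the data come from $G_{s_n}$. Since $L_n(\hat\Psi_n)\ge L_n(\Psi_{s_n})-1$,
$$nh^2(p_{\hat G_n},p_{G_{s_n}})/16\le Z+1+K\Lambda .$$
By (3.1), the right side is tight, uniformly over small $s_n$. By (S.10), for $M$ large enough, $\mathbb P_{G_{s_n}}(\hat K_n>K_0)\ge1/2$. The Cauchy–Schwarz inequality and (S.11) then give
$$\tfrac14\le(1+CM^2/n)^n\,\mathbb P_{G_0}(\hat K_n>K_0)\le e^{CM^2}\,\mathbb P_{G_0}(\hat K_n>K_0).\qquad∎$$

### C.4 Proof of Theorem 4

The bounds below are uniform over all $\Psi$ within $1$ of the supremum of $L_n$. We work on events of probability arbitrarily close to one, on which the $O_p(1)$ quantities are bounded. Constants may depend on that probability and on $G_0$.

**Step 1: Localization.** Theorem 1 with $\epsilon=a_0/2$ shows that the pilot is Hellinger consistent and that its weights are bounded away from zero in probability. By identifiability, its support converges to that of $G_0$. For the adaptive Lasso it follows that $\omega_j=O_p(1)$ for $j<K_0$, and $\omega_j\to\infty$ in probability for $j\ge K_0$. For both penalties, $\Pi(\Psi_0)=O_p(1)$.

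Write $h_\Psi=h(p_\Psi,p_0)$. Comparing $\Psi$ with $\Psi_0$ and using Lemma 3 gives
$$nh_\Psi^2/2+a_n\phi(\pi)=O_p(\log n+n\lambda_n).$$
Thus $h_\Psi\to0$, the weights of $\Psi$ are at least some $b>0$, and its support converges to that of $G_0$. By (C), its atoms form $K_0$ consecutive groups in the true order. Let $\eta=o_p(1)$ be the sum of the within-group gaps, and let $\psi'$ be the parameter of $\Psi^{(0)}$.

**Step 2: The penalty saved by fusing.** We claim that
$$\Pi(\Psi)-\Pi(\Psi^{(0)})\ge c\eta.\tag{S.12}$$
For the adaptive Lasso, fusing changes each of the $K_0-1$ largest gaps by at most $\eta$, and these gaps have bounded weights. The other gaps vanish, and their weights diverge. This proves (S.12) in that case.

For the Lasso, let $e_k$ be the unit vector from the $k$th barycentre to the next, and put $e_0=e_{K_0}=0$. Let $v_{ki}$ be the successive steps of the path inside group $k$. Let $z_{ki}\in[b,1-b]$ be the fraction of the group's mass that precedes step $i$. Relative to its barycentre, the first atom of the group is $-\sum_i(1-z_{ki})v_{ki}$ and the last is $\sum_iz_{ki}v_{ki}$.

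Bound the gap between groups $k$ and $k+1$ from below by its projection on $e_k$. This gives
$$\Pi(\Psi)-\Pi(\Psi^{(0)})\ge\sum_{k,i}\Big\{\|v_{ki}\|-\big\langle(1-z_{ki})e_{k-1}+z_{ki}e_k,\ v_{ki}\big\rangle\Big\}.$$
If $K_0=1$, the inner products vanish. Otherwise, the geometric hypothesis keeps each $\|e_k-e_{k-1}\|$ bounded away from zero, and
$$\|(1-z)e_{k-1}+ze_k\|^2\le1-z(1-z)\|e_k-e_{k-1}\|^2 .$$
Since $\sum_{k,i}\|v_{ki}\|=\eta$, (S.12) follows.

**Step 3: The size of the groups.** Put $d_j=\theta_j-\bar\theta_j$. The linear terms cancel in Taylor's formula, leaving
$$\frac{p_\Psi}{p_{\psi'}}-1=\sum_j\pi_j\int_0^1(1-t)\,d_j^\top\frac{\nabla^2f(\cdot;\bar\theta_j+td_j)}{p_{\psi'}}\,d_j\,dt.\tag{S.13}$$
The right side is at most $C\eta^2B^2e^{\eta B}$ in absolute value. Hence $h(p_\Psi,p_{\psi'})\le C\eta^2$, and (S.9) gives $\|\psi'-\psi_0\|\le C(h_\Psi+\eta^2)$.

Move each group of $\Psi^{(0)}$ to its true atom, and rescale its weights so that the result represents $G_0$. This changes $\Pi$ and $\phi$ by at most $C\|\psi'-\psi_0\|$. Compare $\Psi$ with this configuration, using Theorem 1 and (S.12):
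$$nh_\Psi^2/16+cn\lambda_n\eta\le O_p(1)+Cn\lambda_n(h_\Psi+\eta^2).$$
Since $\eta=o_p(1)$ and $n\lambda_n^2\to0$, we obtain
$$h_\Psi=O_p(n^{-1/2}),\qquad\eta=O_p\{(n\lambda_n)^{-1}\}=o_p(n^{-1/4}),\qquad\|\psi'-\psi_0\|=O_p(n^{-1/2}).$$

**Step 4: Exact fusion.** Consider the entries of $\nabla^2f(\cdot;\theta)/p_\psi$, for $\theta$ near a true atom and $\psi$ near $\psi_0$. These functions and their gradients in $(\theta,\psi)$ are bounded by $CB^3e^{\kappa B/4}\in L^2(P_0)$. They therefore form a Donsker class (van der Vaart, 1998, Example 19.7). Their $P_0$-means vanish at $\psi=\psi_0$ for every $\theta$, and so are $O(\|\psi-\psi_0\|)$.

By (S.13), Step 3 and $\log x\le x-1$,
$$l_n(\Psi)-l_n(\Psi^{(0)})\le O_p(\sqrt n)\,\eta^2=o_p(n\lambda_n)\,\eta .$$
In view of (S.12), fusing strictly increases $L_n$ whenever $\eta>0$. The supremum of $L_n$ thus equals its supremum over a compact set of fused configurations near $G_0$. On that set $L_n$ is continuous, by (C). Hence a maximizer exists, and every maximizer has order $K_0$.

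Finally, $\hat\psi_n$ and the MLE $\psi_n^*$ are both within $O_p(n^{-1/2})$ of $\psi_0$. Passing from one to the other by moving and rescaling groups changes the penalties by $O_p(\sqrt n\lambda_n)=o_p(1)$. Therefore $l_n(\hat\psi_n)\ge l_n(\psi_n^*)-o_p(1)$, and Theorem B.3 gives (3.2). ∎

### C.5 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Let $G\in\mathcal G_{K_0-1}$ attain $\Delta=\Delta(G_0)$. The event that the estimate is at least $K_0$ has probability at most $\delta$ under $G$. Its complement has probability at most $\delta$ under $G_0$. Splitting the Hellinger affinity of the two product laws over these events gives $(1-\Delta^2/2)^n\le2\sqrt\delta$. For $\Delta\le1$, the left side is at least $e^{-n\Delta^2}$. ∎

*Proof of Corollary 1.* By Theorem 2(iii), with probability tending to one the fit at $\lambda_n$ has order $K_0$ and log-likelihood at least $l_n(G_0)-\varphi(\pi_0)$. By Theorem 1, uniformly over $G\in\mathcal G_K$,
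$$l_n(G)-l_n(G_0)\le\tfrac12c_1\log n+O_p(1)-nh^2(p_G,p_0)/16 .$$
Fits of higher order pay at least $c_1\log n$ more than the fit at $\lambda_n$. Fits of lower order have $h(p_G,p_0)\ge\Delta(G_0)$. With probability tending to one, neither kind is selected.

The selected fit then has order $K_0$ and likelihood at least that of the fit at $\lambda_n$. If $G_0$ is regular, it is consistent by the last display, and it is within $o_p(1)$ of the maximal log-likelihood by Step 1 of Section C.3. Theorem B.3 gives (3.2). ∎

## References

Belkin, M. and Sinha, K. (2015). Polynomial learning of distribution families. *SIAM J. Comput.* 44.

Cartan, H. (1944). Idéaux de fonctions analytiques de $n$ variables complexes. *Ann. Sci. École Norm. Sup.* 61.

Chambaz, A. (2006). Testing the order of a model. *Ann. Statist.* 34.

Chen, J. and Khalili, A. (2008). Order selection in finite mixture models with a nonsmooth penalty. *J. Amer. Statist. Assoc.* 103.

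Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

Do, D., Do, L., McKinley, S. A., Terhorst, J. and Nguyen, X. (2024). Dendrogram of mixing measures: Hierarchical clustering and model selection for finite mixture models. arXiv:2403.01684.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16.

Gassiat, E. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* 59.

Gassiat, E. and van Handel, R. (2014). The local geometry of finite mixtures. *Trans. Amer. Math. Soc.* 366.

Guha, A., Ho, N. and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. *Bernoulli* 27.

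Ho, N. and Nguyen, X. (2016). On strong identifiability and convergence rates of parameter estimation in finite mixtures. *Electron. J. Stat.* 10.

Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā A* 62.

Le, D., Pham, T., Rinaldo, A. and Ho, N. (2026). Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.

Manole, T. and Khalili, A. (2021). Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure. *Ann. Statist.* 49, 3043–3069. arXiv:2005.11641.

Massart, P. (2007). *Concentration Inequalities and Model Selection.* Springer.

Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026). Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.

Nguyen, H. D. and Nguyen, T. (2025). Modifications of the BIC for order selection in finite mixture models. arXiv:2506.20124.

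Ruiz, J. M. (1993). *The Basic Theory of Power Series.* Vieweg.

van de Geer, S. (2000). *Empirical Processes in M-Estimation.* Cambridge University Press.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press.
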